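# How Many Newton–Schulz Steps Does Muon Need? The Exponent of the Condition Number on Matrix Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon replaces the polar factor of its update by $q$ Newton–Schulz steps, which leave small singular values unnormalized. We determine what this costs on matrix quadratics with condition number $\kappa$, for the momentum-free update with spectral normalization. From starts aligned with the Hessian, where exact orthogonalization is condition-number-free, the optimal iteration count is $\kappa^{\theta_q}$ with $\theta_q=\Theta((\log q)/q)$. Our upper and lower bounds on $\theta_q$ agree in their first two asymptotic terms, and the lower bound covers every choice of learning rates. No fixed depth removes the polynomial dependence on $\kappa$, but Muon's five steps already give $O(\kappa^{1/3})$, below the $\sqrt\kappa$ barrier of accelerated gradient methods. We then remove the alignment assumption. From a very large orthogonal initialization, a randomized schedule of learning rates and normalization floors solves every square or wide instance in $\kappa^{O((\log q)/q)}$ iterations, up to logarithms, once $q\gtrsim(\log\log\kappa)^2$. Subpolynomial convergence therefore needs far fewer steps than the $\Theta(\log\kappa)$ required to approximate the polar factor.

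## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along an approximate polar factor computed by a few Newton–Schulz steps. The exact polar factor can be an excellent preconditioner. Ma et al. (2026) prove rates free of the condition number along trajectories aligned with the eigenbasis of the problem.

Shulgin, Laing, Orvieto and Richtárik (2026), cited below as SLOR, show that the implemented update is a different object. It orthogonalizes singular values above a damping scale and acts as gradient descent (GD) below it, and a trained transformer has many singular values in the second range. They propose that the number of steps be regarded as a design parameter.

This leaves a quantitative question: how much of the benefit of orthogonalization survives at depth $q$? Each update is a gradient step whose preconditioner has condition number $O(\ell)$, where $\ell=e^{\Theta(q)}$. One might therefore expect depth to save a factor of at most $\ell$ and leave the exponent of $\kappa$ unchanged. We show that the saving can be collected again at every scale of the spectrum, and we determine how far this goes.

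**Contributions.**

- **Acceleration at fixed depth (Section 3.1).** From any aligned start, a recursive learning-rate schedule halves the error in $O(\kappa^\theta)$ iterations, for an explicit $\theta$. Muon's five quintic steps give $\theta<1/3$ (Theorem 1).
- **A matching barrier (Section 3.2).** A lower bound for all learning rates and normalizers (Theorem 2) identifies the optimal exponent as $(\log\log\ell-\log\log\log\ell+O(1))/\log\ell$.
- **Arbitrary Hessians and targets (Section 4).** A randomized schedule contracts misalignment faster than it contracts the error. This gives an exponent $O((\log q)/q)$ with no commutation assumption (Theorem 3).

**Related and concurrent work.** Shulgin et al. (2025) and Kim and Oh (2026) treat finite depth as an approximation error in general convergence bounds. Li and Tsuchiya (2026) exploit its smoothing effect in nonsmooth optimization. On quadratics, Gonon et al. (2026) find numerically that it can help or hurt. Jawanpuria et al. (2026) prove that stabilized Newton–Schulz with a constant step has the local rate of GD. None of these works gives an exponent of $\kappa$ that changes with depth.

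Non-monotone schedules that accelerate GD go back to Young (1953). Recursive constructions appear in Agarwal et al. (2021), Kelner et al. (2022) and Altschuler and Parrilo (2023). We borrow their pattern of a long step followed by recursive repair. Saturation of the Newton–Schulz map is what lets us pass the exponent $1/2$. Our lower bound averages logarithmic growth factors, in the spirit of the potential theory in Altschuler and Parrilo (2024). Section 4 uses the idea of a negative transverse Lyapunov exponent (Pecora and Carroll, 1990).

## 2 Notation and Setup

We minimize
$$
f(X)=\tfrac12\operatorname{tr}(E^\top HE),\qquad E:=X-X^\star\in\mathbb R^{d\times m},\qquad I\preceq H\preceq\kappa I,
$$
with gradient $G=HE$. We write $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $\log_+u:=\log\max(1,u)$. Arithmetic is exact.

Let $\phi_q$ be the $q$-fold composition of one of the polynomials
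$$
p(s)=\tfrac32s-\tfrac12s^3\ \ \text{(cubic)},\qquad p(s)=3.4445s-4.7750s^3+2.0315s^5\ \ \text{(Muon's quintic)}.
$$
It acts on a matrix through its singular values. We study
$$
X_{k+1}=X_k-\gamma_k\,\phi_q(G_k/\nu_k),\qquad \gamma_k\ge0,\quad \nu_k\ge\|G_k\|_2, \tag{1}
$$
with zero update if $G_k=0$. The *gain* is $\ell:=p'(0)^q$ and the *damping scale* is $c_k:=\nu_k/\ell$. Put $\psi(z):=\phi_q(z/\ell)$.

**Lemma 1 (Filter bounds).** *We have $z-z^2/2\le\psi(z)\le z$ on $[0,1]$ and $b_-\le\psi(z)\le\min(z,b_+)$ on $[1,\ell]$. Here $(b_-,b_+)=(0.63,1)$ for the cubic and $(0.68,1.21)$ for the quintic. For the cubic, $\psi$ is also concave and increasing on $[0,\ell]$, with $\psi(z)\ge1-e^{-z}$.*

**Aligned starts.** A start is *aligned* if $H$ commutes with $E_0E_0^\top$. Then $E_0=U\operatorname{diag}(x_i)V^\top$, where the columns of $U$ are eigenvectors of $H$ with eigenvalues $\lambda_i$. The update preserves this form, and each *mode* $(\lambda_i,x_i)$ follows
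$$
x_i^+=x_i-\gamma_k\,\psi(\lambda_ix_i/c_k). \tag{2}
$$
Every instance of the in-context learning problem of Ma et al. (2026), started at zero, also reduces to (2).

**Remark 1 (The $\sqrt\kappa$ barrier).** GD with arbitrary steps and momentum has $E_k=P_k(H)E_0$, with $\deg P_k\le k$ and $P_k(0)=1$. In high dimension it needs $\Omega(\sqrt\kappa)$ iterations, even from aligned starts (Nemirovski and Yudin, 1983). If $E_0$ has rank one, then (1) is itself GD. Some condition on the start is therefore necessary to pass this barrier.

## 3 Aligned Starts: The Optimal Exponent

### 3.1 Acceleration at Fixed Depth

Let $\varrho:=b_+/(b_-+b_+)$ and fix $K\ge2$. Define a list $\mathcal L(r,A)$ of learning rates, meant to bring the gradient below $A$ from errors of size $r$. It is empty if $r\kappa\le A$. Otherwise
$$
\mathcal L(r,A):=\Big[\ \mathcal L(r,KA),\quad \frac{r}{b_-+b_+},\quad \mathcal L(\varrho r,A)\ \Big].
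$$
The first part lowers the gradient until all unfinished modes lie above the damping scale. The middle step then shrinks all of them at once.

**Theorem 1 (Upper bound).** *Suppose $\nu_k\le\omega\|G_k\|_2$ and $2\le K\le\ell/\omega$. Let $\theta$ solve*
$$
K^{-\theta}+\varrho^{\theta}=1.
$$
*From any aligned start with $\|E_0\|_2\le r$, the concatenation of the lists $\mathcal L(2^{-j}r,2^{-j-1}r)$, $j\ge0$, reaches $\|E_N\|_2\le\varepsilon r$ at an iteration*
$$
N\le(2K\kappa)^{\theta}\,\lceil\log_2(1/\varepsilon)\rceil .
$$

For the quintic with spectral normalization ($\omega=1$, $K=\ell$), depths $3$, $5$ and $10$ give $\theta<0.46$, $\theta<1/3$ and $\theta<1/5$. At depth five, each halving takes at most $10\kappa^{1/3}$ iterations in every dimension.

Frobenius normalization has $\omega=\sqrt{\min(d,m)}$. It attains the same exponents with $\lceil\log_{3.4445}\omega\rceil$ additional steps, which is at most four up to width $16384$.

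### 3.2 A Barrier for Every Schedule

**Theorem 2 (Lower bound).** *Let $\vartheta$ solve $\ell^{-\vartheta}=12\vartheta$, and let $1\le N<\frac1{20}(\kappa/\ell)^{\vartheta}$. There is an aligned instance, with $E_0$ invertible and $\|E_0\|_2=1$, on which every run of (1) has $\|E_N\|_2>1/2$.*

The instance is chosen before the run, so the bound covers line search, random schedules and schedules tuned to the instance. Its dimension is large. For a predetermined schedule with spectral normalization, $N+1$ modes suffice: keep those attaining $\|G_0\|_2,\dots,\|G_{N-1}\|_2$ and $\|E_N\|_2$.

**Corollary 1 (The depth–iteration tradeoff).** *Use spectral normalization, and let $K=\ell$ and $L:=\log\ell=\Theta(q)$. As $q\to\infty$, both $\theta$ and $\vartheta$ equal*
$$
\frac{\log L-\log\log L+O(1)}{L}.
$$
*Moreover, the error can be halved on all aligned instances in $(\log\kappa)^{O(1)}$ iterations if and only if $q=\Omega(\log\kappa)$.*

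> Newton–Schulz depth sets the exponent of the condition number. A constant depth can make this exponent arbitrarily small, but no schedule makes it zero.

## 4 Beyond Alignment: Arbitrary Hessians and Targets

A large orthogonal initialization is nearly aligned with every Hessian. This alone is not enough. The unaligned part of the error is the target itself, and the long steps of Section 3 can amplify it. We therefore construct a schedule under which alignment is restored faster than the error shrinks.

**Theorem 3 (General least squares).** *There is an absolute constant $C$ with the following property. Let $d\le m$, $\kappa\ge16$ and $\varepsilon,\delta\in(0,\frac12)$. Use the cubic iteration with*
$$
C(\log\log\kappa)^2\le q\le\log\kappa .
$$
*There are a scale $\sigma$ and a random sequence $(\gamma_k,\bar\nu_k)_{k<N}$, depending only on $(d,\kappa,q,\varepsilon,\delta)$, such that*
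$$
\max(N,\log\sigma)\le\Big(\kappa^{(\log q)/q}\log\frac{d}{\varepsilon\delta}\Big)^{C}
$$
*and the following holds. For every $H$, every $\|X^\star\|_2\le1$ and every $O$ with $OO^\top=I_d$, the run of (1) with $X_0=\sigma O$ and $\nu_k=\max(\|G_k\|_2,\bar\nu_k)$ satisfies $\|X_N-X^\star\|_2\le\varepsilon$ with probability at least $1-\delta$.*

**Why damping helps.** Consider an off-diagonal entry of $EE^\top$ in the eigenbasis of $H$, divided by the sum of the gradient magnitudes of its two modes. Steps far above the damping scale barely increase this ratio. A stable step below the damping scale can contract it. Substantial growth occurs only when an unsaturated mode is amplified.

The schedule inserts rare blocks of nearly equal steps. A block contracts the ratio exponentially in its length when it meets the pair at the right scale. At other scales it holds the modes near a stable two-cycle and does little harm.

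> Orthogonalizing a gradient with condition number $\kappa$ takes $\Theta(\log\kappa)$ Newton–Schulz steps. Solving least squares in $\kappa^{o(1)}$ iterations takes only $O((\log\log\kappa)^2)$ steps per iteration.

## 5 Conclusion

Finite Newton–Schulz interpolates between GD and exact orthogonalization through the exponent $\Theta((\log q)/q)$. This exponent is sharp for aligned starts, and its order is attained for general square and wide problems.

The results concern deterministic gradients without momentum, and the schedules produce large transient losses. Theorem 3 is a complexity result: its constants and initialization scale are impractical. We have not shown that it is optimal among orthogonal initializations, since the hard instance of Theorem 2 is not of that form. Gaussian initialization, and constant depth without alignment, remain open.

## Where the Results Are Proved

| Result | Appendix |
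|---|---|
| Lemma 1 and Theorem 1 | A.1, A.2 |
| Theorem 2 and Corollary 1 | A.3, A.4 |
| Theorem 3 | B |

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

The cubic is a concave increasing self-map of $[0,1]$, and so is $\phi_q$. Since $1-p(s)=(1-s)^2(1+s/2)\le(1-s)^{3/2}$, we have $1-\phi_q(s)\le(1-s)^\ell\le e^{-\ell s}$. This gives all claims for the cubic.

For the quintic, let $a=3.4445$. SLOR verify, in their appendix on the Newton–Schulz filter, that $p$ maps $[0,1.2024]$ into itself and satisfies $p(s)\le as$ there. They also show that it increases up to $s\approx0.5545$ and stays above $0.68$ afterwards. Hence $\tilde p:=\min(p,0.68)$ is nondecreasing, and $\min(\phi_q,0.68)=\tilde p^{\circ q}$ is nondecreasing too.

Finally, $p(s)\ge as(1-1.39s^2)$. For $z\le1$ this gives
$$
\psi(z)\ge z\prod_{j\ge1}(1-1.39z^2a^{-2j})\ge z(1-0.13z^2).
$$
In particular $\psi(1)>0.68$, so $\psi\ge0.68$ on $[1,\ell]$. ∎

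### A.2 Proof of Theorem 1

Let $\mathcal S(r,A)$ be the set of aligned states with $|x_i|\le\max(r,A/\lambda_i)$ for all $i$. We show by induction on the recursion that $\mathcal L(r,A)$, started in $\mathcal S(r,A)$, ends with $\|G\|_2\le A$. This is immediate if $r\kappa\le A$.

By (2), every step satisfies $|x^+|\le\max(|x|,b_+\gamma)$. All steps of $\mathcal L(r,KA)$ have $b_+\gamma\le r$, so they preserve $\mathcal S(r,A)$. Since $\mathcal S(r,A)\subset\mathcal S(r,KA)$, they end with $\|G\|_2\le KA$. The middle step therefore has damping scale at most $\omega KA/\ell\le A$.

At that step, a mode with $\lambda|x|>A$ has $|x|\le r$ and $b_-\le|\psi|\le b_+$. Hence
$$
|x^+|\le\max(r-b_-\gamma,\ b_+\gamma)=\varrho r .
$$
Every other mode has $|x^+|\le\max(A/\lambda,\varrho r)$. The state now lies in $\mathcal S(\varrho r,A)$, and the last part of the list completes the induction.

Let $n(\chi)$ be one plus the length of the list, where $\chi=r\kappa/A$. Then $n(\chi)=1$ for $\chi\le1$, and $n(\chi)=n(\chi/K)+n(\varrho\chi)$ otherwise. Since $\varrho\ge1/K$, induction gives $n(\chi)\le(K\chi)^\theta$ for $\chi\ge1/K$. The choice $A=r/2$ has $\chi=2\kappa$ and yields $\|E\|_2\le\|G\|_2\le r/2$. Repeating proves the theorem. ∎

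### A.3 Proof of Theorem 2

*Step 1: the instance.* For any numbers $(\gamma_j,c_j)$, recursion (2) makes $x_k(\lambda,x_0)$ a polynomial of degree at most $10^{qN}$ for $k\le N$. Such polynomials form a finite-dimensional space. Hence there is a finite set $\mathcal N\subset[1,\kappa]\times(0,1]$, containing $(1,1)$, such that each of them satisfies
$$
\max_{[1,\kappa]\times[0,1]}|P|\le e^{1/(10N)}\max_{\mathcal N}|P| .
$$
Let $H$ and $E_0$ be diagonal, with one mode for each point of $\mathcal N$.

Suppose a run has $\|E_N\|_2\le1/2$. Using its parameters, put $R_k(\lambda):=\max_{0\le x_0\le1}|x_k(\lambda,x_0)|$. Then
$$
R_0=1,\qquad R_N\le\tfrac12e^{1/10},\qquad \lambda R_k(\lambda)\le e^{1/(10N)}\nu_k . \tag{3}
$$
Since $x_k(\lambda,0)=0$, the function $|x_k(\lambda,\cdot)|$ takes every value in $[0,R_k(\lambda)]$.

*Step 2: one step.* Define $h(u):=\log_+(u/\ell)-h_-(u)$, where
$$
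h_-(u):=\begin{cases}-\log(1-u),&0\le u<1,\\ \log8-2\log(1-1/u),&u>1.\end{cases}
$$
We claim that for $0<Z\le\ell$,
$$
\max_{0\le z\le Z}|z-u\psi(z)|\ge e^{h(u)}Z . \tag{4}
$$
For $u<1$, take $z=Z$. For $u>1$ and $Z\ge4u$, taking $z=Z$ gives at least $Z/2$, which suffices because $u\le\ell$.

In the remaining case take $z=\min(Z,1-1/u)$. Lemma 1 gives $u\psi(z)-z\ge z(u-1)/2$, and $z/Z\ge(1-1/u)/\min(4u,\ell)$. The left side of (4) is thus at least $\frac18(1-1/u)^2\max(1,4u/\ell)Z$, which proves the claim.

Put $\eta_k:=\gamma_k/c_k$ and apply (4) with $u=\eta_k\lambda$ and $Z=\min(\ell,\lambda R_k/c_k)$. By (3), $R_{k+1}\ge e^{h(\eta_k\lambda)-1/(10N)}R_k$. Therefore, for all but finitely many $\lambda\in[1,\kappa]$,
$$
\sum_{k<N}h(\eta_k\lambda)\le0.2-\log2<-0.49 . \tag{5}
$$

*Step 3: averaging over curvatures.* Let $dw=\vartheta\lambda^{-1-\vartheta}d\lambda$ on $[1,\kappa]$. Since $(\kappa/\ell)^\vartheta>20$, its mass exceeds $0.95$, and $\bar\eta:=e^{1/\vartheta}\ell/\kappa<1$. Expanding the logarithms and using $\vartheta\le1/12$,
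$$
\int h_-(\eta\lambda)\,dw\le\eta^\vartheta\Big(\log8+\sum_{j\ge1}\frac{\vartheta}{j(j-\vartheta)}+\sum_{j\ge1}\frac{2\vartheta}{j(j+\vartheta)}\Big)\le3\eta^\vartheta .
$$
If $\bar\eta\le\eta\le1$, the range of $\eta\lambda$ contains $[\ell,e^{1/\vartheta}\ell]$, so
$$
\int\log_+(\eta\lambda/\ell)\,dw\ge\eta^\vartheta\ell^{-\vartheta}\,\frac{1-2/e}{\vartheta}\ge3\eta^\vartheta .
$$
Thus $\int h(\eta\lambda)\,dw\ge0$ for these $\eta$. The same holds for $\eta>1$, because $h$ increases on $(1,\infty)$. For $\eta<\bar\eta$, the integral is at least $-3e(\ell/\kappa)^\vartheta$.

Integrating (5) now gives $3eN(\ell/\kappa)^\vartheta\ge0.46$. This contradicts the choice of $N$. ∎

### A.4 Proof of Corollary 1

Both $y=\theta L$ and $y=\vartheta L$ satisfy $ye^y=\Theta(L)$, so $y=\log L-\log\log L+O(1)$.

If $\ell\ge\kappa^b$ for a constant $b>0$, Theorem 1 with $K=\kappa^b$ gives a polylogarithmic count. Conversely, suppose the count is polylogarithmic and $\ell\le\sqrt\kappa$. Theorem 2 forces $\vartheta=O(\log\log\kappa/\log\kappa)$. Hence $L=\vartheta^{-1}\log(1/(12\vartheta))=\Omega(\log\kappa)$. ∎

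## B Proofs for Section 4

Appendices B.1–B.5 analyze an exactly aligned reference run and its linearization. Appendix B.6 transfers the result to the true run.

Fix a large absolute integer $n$. Constants in $O(\cdot)$ do not depend on $n$. Choose $M\in[n,2n]$ with $2M$ a power of $4/3$, and set
$$
K:=\ell^{1/3},\qquad J:=16n\log\kappa,\qquad \Lambda:=50\log J,\qquad Q:=4n .
$$
Taking $C$ large makes $\Lambda^2/\log K$ as small as we wish in terms of $n$. In particular, $K$ exceeds any fixed power of $J$ and any constant depending on $n$. Also $\ell\le\kappa$.

### B.1 The Schedule

A *step* $(\gamma,c')$ uses the normalizer $\ell c'$ and the learning rate $\xi\gamma$, where $\xi$ is independent and uniform on $[1-n^{-2},1]$. For a mode, write
$$
g=\lambda x,\qquad z=|g|/c',\qquad a=\gamma\lambda/c',\qquad t=1-\xi a\psi(z)/z .
$$
Then $x^+=tx$. We have $|x^+|\le\max(|x|,\gamma)$ and $|t|\le1+a$, and $|t|\le1$ if $a\le2$.

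The procedure $\mathrm{Call}(r,c)$ runs *stages* $s=0,1,\dots$ while $r_s\kappa>c$, where $r_s:=(3/4)^sr$. Let $\eta_s:=r_s/c$. Independently with probability $n^{-1/2}$, a stage is *extended* and consists of the following steps.

| Part | Amplitude $r'$ | $\gamma$ | $\gamma/c'$ |
|---|---|---|---|
| Kick: one step | $r_s$ | $Mr_s$ | $\eta_s$ |
| Block: $n$ steps | $2Mr_s$ | $2Mr_s$ | $n^{-30}\eta_s$ |
| Descent: one step per amplitude | $2Mr_s,\ \frac34\cdot2Mr_s,\dots,r_s$ | $r'/2$ | $\eta_s/2$ |

Otherwise the stage consists of the last descent step only. These are the call's *own steps*. Each is preceded by the subcall $\mathrm{Call}(r',cK^\upsilon)$, with an independent $\upsilon$ uniform on $[1,2]$.

A stage has at most $2n$ own steps, all with $c\le c'\le n^{32}c$. A subcall has ratio $r'/(cK^\upsilon)\le2M\eta_s/K\le\eta_s/\sqrt K$. Hence every step during stage $s$, including nested steps, has $a\le\alpha_s:=\eta_s\lambda$. We only use calls with $r\kappa/c\le K\kappa$, so each has at most $J$ own steps.

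**Lemma 2 (Deterministic bounds).** *Suppose all modes enter with $|x|\le\max(r,2c/(K\lambda))$. Then this entry condition holds for every subcall. Moreover:*

1. *Before each own step, $|x|\le\max(r',2c/\lambda)$ and $z\le\ell/2$.*
2. *On exit, $|g|\le2c$.*
3. *The total length is $\kappa^{O((\log q)/q)}$.*

*Proof.* We use induction on the recursion. A subcall leaves $|x|$ at most the larger of its entry value and its amplitude. Indeed, a mode whose value of $\alpha_0$ for that subcall is at most $2$ never grows, and the exit bound handles the other modes.

In stage $s$, a mode with $\alpha_s\le2$ starts below $2c/\lambda$ and does not grow. Any other mode starts below $r_s$ and stays below the current amplitude through the kick and the block. In a descent step, $|x|\ge r'/2$ implies $z\ge1$, so in either case $|x^+|\le3r'/4$.

This proves the bound on $|x|$, the subcalls' entry condition and the exit bound. The preceding subcall gives $z\le2K^2\le\ell/2$.

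For the length, put $\chi=r\kappa/c$ and $\theta=2\log\log K/\log K$. By induction, one plus the length is at most $(\sqrt K\chi)^\theta$ for $\chi\ge K^{-1/2}$. The inductive step, for $\chi>1$, is
$$
1+2n\sum_{s\ge0}\big((3/4)^s\chi\big)^\theta\le(1+8n/\theta)\chi^\theta\le\chi^\theta\log K=(\sqrt K\chi)^\theta .\qquad∎
$$

The entry condition is assumed from now on. For a given mode, a stage is *high* if $\alpha_s\ge n^{50}$, *low* if $\alpha_s\le2$, and *middle* otherwise. There are $O(\log n)$ middle stages.

Subcalls in stages with $\alpha_s\le\sqrt K$ are *idle* for the mode. At nesting depth $k$ there are at most $J^{k+1}$ steps. So the values of $a$ in all idle subcalls sum to at most
$$
\sum_{k\ge1}J^{k+1}(2M/K)^k\sqrt K\le K^{-1/3}. \tag{6}
$$

### B.2 Modes Are Rarely Too Small

The *skeleton* is the collection of all extension coins and all variables $\upsilon$. Conditional on it, let $w:=\mathbb E|g|^{-1/2}$. Direct integration gives, for real $b$,
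$$
\mathbb E|1-\xi b|^{-1/2}\le Q\min(1,|b|^{-1/2}). \tag{7}
$$
Since $z/(1+z)\le\psi(z)\le z$, one step satisfies
$$
w^+\le Qa^{-1/2}(c'^{-1/2}+w),\qquad w^+\le Q^{\min(1,2a)}w . \tag{8}
$$
A call is *fresh* for a mode if $w_{\rm in}\le3Q(r\lambda)^{-1/2}$. Put $\zeta(a):=\min(\sqrt a,K^{1/5})$.

**Lemma 3 (Negative moments).**

*(a) Let $W:=\max(w_{\rm in},c^{-1/2})$. After the high stages, $w\le2Q^{\mathcal A}W$, where $\mathcal A$ sums $\min(1,2a)$ over the own steps taken since those stages. In particular $w_{\rm out}\le Q_1W$, where $Q_1$ depends only on $n$.*

*(b) Suppose the call is fresh and all its own steps so far had $a\ge n^{20}$. Then the next subcall is fresh, and the next own step has $\mathbb Ez^{-1/2}\le n^2/\zeta(a)$.*

*Proof.* (a) We show that $w\le W$ after each own step of a high stage. An idle subcall increases $w$ by a factor of at most $1.1$, and the following step has $a\ge n^{20}$. Any other subcall leaves $w\le Q_1W$ by induction, and the following step has $a\ge n^{-30}\sqrt K$. In both cases the first bound in (8) restores $w\le W$.

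After the high stages, use (6) and the second bound in (8). Since $\mathcal A=O(n\log n)$, we may take $Q_1=2Q^{O(n\log n)}$.

(b) The first subcall is fresh. After a fresh idle subcall, $\gamma\le Mr'$ gives
$$
\mathbb Ez^{-1/2}\le4Q\sqrt{M/a}\le n^2a^{-1/2}.
$$
After any other fresh subcall, part (a) gives $\mathbb Ez^{-1/2}\le3n^{16}QQ_1K^{-1/4}\le K^{-1/5}$.

If the step has $a\ge n^{20}$, then $\mathbb Ez^{-1/2}\le1$, and (8) gives $w^+\le2Q(\gamma\lambda)^{-1/2}$. The next amplitude is at most $2\gamma$, so the next subcall is fresh. ∎

### B.3 The Linearized Dynamics

Let $S=EE^\top$ and $\Sigma=HSH$. A step with normalizer $\nu$ gives
$$
\Sigma^+=\Sigma-\xi\gamma\nu\,(HP_1+P_1H)+(\xi\gamma)^2HP_2H . \tag{9}
$$
Here $P_1(y)=\sqrt y\,\phi_q(\sqrt y)$ and $P_2(y)=\phi_q(\sqrt y)^2$ are polynomials, evaluated at $\Sigma/\nu^2$.

Work in an eigenbasis of $H$. At a diagonal matrix, the derivative of a matrix function multiplies entries by divided differences (Bhatia, 1997, Chapter V). Let
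$$
\beta:=\frac{\psi(z_i)-\psi(z_j)}{z_i-z_j},
$$
read as $\psi'(z_i)$ when $z_i=z_j$. Differentiating (9) shows that the entry $S_{ij}$ is multiplied by
$$
\begin{aligned}
\mu&=1-\xi(a_i+a_j)\frac{z_i\psi(z_i)-z_j\psi(z_j)}{z_i^2-z_j^2}+\xi^2a_ia_j\frac{\psi(z_i)^2-\psi(z_j)^2}{z_i^2-z_j^2}\\
&=\frac{z_jt_j(1-\xi a_i\beta)+z_it_i(1-\xi a_j\beta)}{z_i+z_j}.
\end{aligned} \tag{10}
$$
The ratio $S_{ij}/(|g_i|+|g_j|)$ is therefore multiplied by
$$
\rho:=\mu\,\frac{z_i+z_j}{z_i|t_i|+z_j|t_j|}.
$$

Let $z_-\le z_+$ denote the sorted pair $z_i,z_j$. Lemma 1 gives
$$
0\le\beta\le\frac{\psi(z_+)}{z_+}\le\frac{\psi(z_-)}{z_-},\qquad \beta\ge1-2z_+,\qquad \beta\le\frac{4e^{-z_-/2}}{z_+}. \tag{11}
$$
The first chain is concavity. The second bound follows from $\psi'(z)\ge(\psi(2z)-\psi(z))/z$ for $z\le1/2$. For the third, use $\beta\le e^{-z_-}/(z_+-z_-)$ if $z_+\ge2z_-$, and $\beta\le\psi'(z_-)\le2e^{-z_-/2}/z_-$ otherwise.

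A mode is *safe* at a step if $a\ge n^{20}$ and $z\ge\zeta(a)$. Its *cost* is $12/\zeta(a)$ if it is safe, and $\log_+|t|$ otherwise. All steps we use have $a\le\kappa^2$.

**Lemma 4 (Reduction to single modes).** *At each step, $\log|\rho|$ is at most the sum of the costs of the two modes.*

*Proof.* With $\pi_i:=z_i|t_i|/(z_i|t_i|+z_j|t_j|)$ and $\pi_j:=1-\pi_i$,
$$
|\rho|\le\pi_j|1-\xi a_i\beta|+\pi_i|1-\xi a_j\beta| .
$$
By (11), $|1-\xi a_i\beta|\le\max(1,|t_i|)$, and likewise for $j$. This settles the case where neither mode is safe.

Suppose $i$ is safe. If $\xi a_i\beta>2$, then $z_i|t_i|\ge\xi a_i\psi(z_i)/2\ge\xi a_i/4$. In either case,
$$
\pi_j|1-\xi a_i\beta|\le\pi_j+4z_j|t_j|\beta .
$$
By (11), $z_j\beta\le3/z_i$. Hence $|\rho|\le\max(1,|t_j|)(1+12/\zeta(a_i))$. This settles the case of exactly one safe mode.

If both are safe, assume $a_j\le a_i$. Then $z_-\ge\zeta(a_j)$, so
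$$
a_j\beta\le4a_je^{-\zeta(a_j)/2}\le1/\zeta(a_j).
$$
Using $z_j|t_j|\le z_j+a_j$, we get $|\rho|\le1+12/\zeta(a_i)+4/\zeta(a_j)$. ∎

### B.4 Losses and Gains within One Call

**Lemma 5 (Blocks cause little growth).** *Let $2<a\le n^{20}$ and $T(u):=\psi(au)-u$. Suppose $u_0=\frac12+O(1/n)$ and $u_{k+1}=|T(u_k)|+O(n^{-2})$, with $u_k>0$. Then $\sum_{k<n}\log_+(T(u_k)/u_k)=O(n^{3/4})$.*

*Proof.* If $a\le2+n^{-1/4}$, use $T(u)/u\le a-1$. Otherwise let $u_*$ be the positive fixed point of $T$. From $\psi(z)\ge z/(1+z)$ we get $u_*\ge\frac12-\frac1a\ge n^{-1/4}/6$. Put $y:=1-2u_*=1-\psi(au_*)$.

The value $T(u)$ lies between $u$ and $2u_*-u$. Therefore $\Delta_k:=|u_k-u_*|-|T(u_k)-u_*|$ is nonnegative, and
$$
|u_k-u_*|\le y/2+O(1/n),\qquad \sum_k\Delta_k\le y/2+O(1/n).
$$
In particular $u_k\le0.55$. Since $T$ is concave and $T(0.55)>0.1$, we have $T(u)\ge\min(u,u_*,0.1)$ on $[0,0.55]$. Thus $u_k=\Omega(n^{-1/4})$. It remains to show that $\sum_k(T(u_k)-u_k)_+=O(\sqrt n)$.

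If $y\le n^{-1/2}$, each term is at most $2|u_k-u_*|=O(n^{-1/2})$.

Otherwise, comparing $\psi$ at $au_*$ and at $au_*+\log(2/y)$ gives $\psi'(au_*)\ge y/(2\log(2/y))$. A positive term has $u_k<u_*$. If $T(u_k)\le u_*$, it equals $\Delta_k$. If $T(u_k)>u_*$, then
$$
\Delta_k=\psi(au_*)-\psi(au_k)\ge2\psi'(au_*)(u_*-u_k)\ge\psi'(au_*)\,(T(u_k)-u_k).
$$
The sum is therefore at most $\sum_k\Delta_k/\psi'(au_*)=O(\log n)$. ∎

**Lemma 6 (Own steps).** *Let $\lambda_j\le\lambda_i$, and let the call be fresh for both modes. The expected sum of $\log|\rho|$ over its own steps is at most $O(n^{1/4}\log n)$. If $r\lambda_j/c\ge n^{50}$, it is at most $-2$.*

*Proof.* Steps 1 and 2 bound the expected cost of one mode. Low stages cost nothing.

*Step 1: high stages.* By Lemma 3(b) and Markov's inequality, a step is unsafe with probability at most $n^2\zeta^{-1/2}$. Its expected cost is at most $12/\zeta+n^2\zeta^{-1/2}\log(1+a)$.

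Each dyadic range of $a\ge n^{20}$ contains $O(n)$ own steps, so the steps with $\zeta=\sqrt a$ contribute $O(1)$. The at most $J$ steps with $\zeta=K^{1/5}$ also contribute $O(1)$.

*Step 2: middle stages.* Each step costs $O(\log n)$. Kicks and descent steps therefore cost $O(\log^3n)$ in total. The expected number of extended middle stages after the first is $O(n^{-1}\log^2n)$, so their blocks contribute $O(\log^3n)$.

Consider the first extended middle stage, which exists with probability $O(n^{-1/2}\log n)$. Its block costs nothing unless $\alpha_s>2n^{30}$. In that case Lemma 3(b) applies to its kick, which is safe with probability at least $1-n^{-5}$.

A safe kick sends $|x|\le r_s$ to $(M+O(1))r_s$. By (6), the values $u_k=|x|/(2Mr_s)$ before the block steps then satisfy the hypotheses of Lemma 5. Safe block steps cost at most $12n^{-10}$ each, so the block has expected cost $O(n^{3/4})$.

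The total expected cost is $O(n^{1/4}\log n)$. Lemma 4 gives the first claim.

*Step 3: the gain.* Suppose $r\lambda_j/c\ge n^{50}$. One stage has $n^{-30}\eta_s\lambda_i\in(\frac3{160},\frac1{40}]$. Condition on its being extended.

Throughout its block, $a_j\le a_i$ and $z_i,z_j\le1/40$. So $\beta$, $\psi(z_i)/z_i$ and $\psi(z_j)/z_j$ lie in $[0.95,1]$. By (10), $\mu/t_j$ is a convex combination of $1-\xi a_i\beta$ and $t_i(1-\xi a_j\beta)/t_j$. Hence
$$
0\le\mu/t_j\le(1-0.95\,\xi a_i)(1+0.06\,\xi a_j)\le0.99 .
$$
Next,
$$
\rho=\frac{\mu}{t_j}\cdot\frac{1+|g_i/g_j|}{1+|g_i^+/g_j^+|}.
$$
The second factors telescope, up to the idle subcalls controlled by (6). The block's sum of $\log|\rho|$ is therefore at most $1-n/100+\log(1+|g_i/g_j|)$, evaluated at its start.

At that time $|g_i|\le n^{32}c$. For mode $j$, freshness gives $W=c^{-1/2}$. Jensen's inequality and Lemma 3(a) bound the expectation of the logarithm, given the skeleton, by $O((1+\mathcal A)\log n)$.

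An earlier stage has $O(\sqrt n)$ own steps on average, so $\mathbb E\mathcal A=O(\sqrt n\log n)$. The block thus contributes at most $-n/200$ in conditional expectation.

Costs are nonnegative, so the whole sum has expectation at most $O(n^{1/4}\log n)-\sqrt n/200\le-2$. ∎

### B.5 Transverse Contraction

**Lemma 7 (Whole calls).** *Suppose a call is fresh for every mode with $r\lambda/c\ge K^{-1/2}$. Let $\lambda_j\le\lambda_i$ and $y:=\log(r\lambda_j/c)$. Let $F$ be the expected sum of $\log|\rho|$ over all steps of the call, including nested steps. Then*
$$
F\le J^{-2}\ \text{ if }y\le-\Lambda,\qquad F\le n\ \text{ if }|y|<\Lambda,\qquad F\le-1\ \text{ if }y\ge\Lambda .
$$

*Proof.* *Step 1: $y\le-\Lambda$.* Mode $j$ enters with $|g_j|\le2J^{-50}c$ and never grows. If $r\lambda_i/c\le2$, neither mode grows and $|\rho|\le1$. Otherwise the call is fresh for $i$.

Write
$$
1-\xi a_i\beta=t_i+(1-t_i)\Big(1-\frac{\beta z_i}{\psi(z_i)}\Big).
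$$
By (11), the last bracket lies in $[0,2(z_i+z_j)]$. So (10) gives $|\mu|\le|t_i|+2z_j(1+|t_i|)$. From $\log(1+u)\le\sqrt u$ and (7),
$$
\mathbb E_\xi\log|\mu/t_i|\le(1+Q)\sqrt{2z_j}.
$$
At nesting depth $k$ we have $z_j\le2J^{-50}K^{-k}$. These bounds therefore sum to $O(QJ^{-24})$.

Telescoping as in Lemma 6, with the roles of the modes exchanged,
$$
\sum\log|\rho|\le\sum\log|\mu/t_i|+\log(1+|g_j/g_i|)_{\rm in}.
$$
By freshness, the last term has expectation at most $3QJ^{-25}$. Hence $F\le J^{-2}$.

*Step 2: $y>-\Lambda$.* The call is fresh for both modes. By Lemma 6, it suffices to show that its subcalls contribute at most $1$. We use induction on the recursion. Subcalls inherit the hypothesis by Lemma 3(b), since a subcall with $\alpha_0\ge K^{-1/2}$ occurs in a high stage.

For a subcall of amplitude $r'$, the value of $y$ is uniform on $[\bar y-\log K,\bar y]$, where $\bar y=\log(r'\lambda_j/(Kc))$. If $\bar y\le-\Lambda$, its contribution is at most $J^{-2}$. In general it is at most
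$$
J^{-2}+\frac{2n\Lambda-\min\{(\bar y-\Lambda)_+,\log K\}}{\log K}.
$$
It can therefore exceed $J^{-2}$ only if $-\Lambda<\bar y<(2n+1)\Lambda$. There are $O(n^2\Lambda)$ such subcalls. The total is at most $J^{-1}+O(n^3\Lambda^2/\log K)\le1$. ∎

### B.6 Proof of Theorem 3

*Step 1: cycles.* A *cycle* at scale $r$ is $\mathrm{Call}(r,r/K)$ followed by the step $(r,r/K^2)$. It preserves $|x|\le r$, and all its steps have $z\le\ell/2$. Let $N_0=\kappa^{O((\log q)/q)}$ bound its length. Put
$$
D:=\Big\lceil C_1N_0\log\frac{\kappa d}{\varepsilon\delta}\Big\rceil
$$
for a large constant $C_1$. Since $|\rho|\le1+\kappa^2$, every cycle has $\sum\log|\rho|\le D$.

Let $v:=(r\lambda)^{1/2}w$ at the start of a cycle. By Lemma 3(a), its last step has $\mathbb Ez^{-1/2}\le K^{-1/3}(1+v)$. Then (8) gives $v^+\le2Q+v/4$.

If $v\le3Q$ for all modes, the call is fresh and has $y\ge\log K\ge\Lambda$. The last step then has expected cost at most $1/4$ per mode. By Lemmas 4 and 7, such a cycle has $\mathbb E\sum\log|\rho|\le-1/2$ for every pair.

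*Step 2: rounds.* An aligned state is *regular at scale $r$* if $re^{-D}\le|x_i|\le r$ for all $i$. A *round* consists of $4D^2$ cycles. From a regular start, $v\le e^{D/2}$, so $v\le3Q$ after $D$ cycles. Each mode is therefore regular at the end of the round, except with probability $3Qe^{-D/2}$.

Fix a pair, and let $Y:=\sum\log|\mu|$ over a round with a regular start. The quantity $|g_i|+|g_j|$ grows by a factor of at most $e^D$ over the round, so
$$
\mathbb EY\le D+D^2-\tfrac12(4D^2-D)\le-1 .
$$

At each step, $|\mu|\le(1+\kappa^2)^2$. By (10), $\mu=(1-\xi b_1)(1-\xi b_2)$ for complex $b_1,b_2$ determined before the step. Applying (7) to their real parts and using Cauchy–Schwarz gives $\mathbb E|\mu|^{-1/4}\le Q$.

Consequently $Y\le D^4$ and $\mathbb EY^2\le D^8$. With $s:=D^{-8}/2$, the inequality $e^u\le1+u+u^2$ for $u\le1$ gives
$$
\mathbb Ee^{sY}\le e^{-s/2}.
$$

*Step 3: phases.* A *phase* consists of $D^{10}$ rounds followed by $\mathrm{Call}(r,r/K)$. It has at most $D^{13}$ steps.

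Iterate the last bound conditionally and apply Markov's inequality. The probability that all rounds start regular and their values of $Y$ sum to at least $-D^2$ is at most $e^{1-D^2/4}$.

The final call adds at most $2D$ to $\sum\log|\mu|$. It leaves $|x|\le2r/K$, and Lemma 3(a) gives $\mathbb E(r/|x|)^{1/2}\le\kappa$ if the last round started regular.

Take a union bound over rounds, modes and pairs. From a regular start, with probability at least $1-e^{-D/3}$, the phase ends with
$$
re^{-D}\le|x_i|\le r/4\ \text{ for all }i,\qquad \prod_{\text{phase}}|\mu|\le\tfrac1{16}\ \text{ for all }i\ne j . \tag{12}
$$

*Step 4: the true run.* Let $\tau:=e^{-D^{15}}$. Say that $S=EE^\top$ is *good at scale $r$* if $(\sqrt{S_{ii}})_i$ is regular at scale $r$ and the off-diagonal part of $S$ has Frobenius norm at most $\tau r^2$. Run a phase from a good $S$, and take the diagonal of $S$ as the start of the reference run. By scaling, assume $r=1$.

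The polynomials $P_1,P_2$ have degree at most $3^q\le\kappa^3$ and are bounded by $1$ on $[0,1]$. The Markov brothers' inequality bounds their first two derivatives there by $\kappa^{O(1)}$. The divided-difference formulas give the same bounds for the Fréchet derivatives in Frobenius norm.

Every step has $\nu\ge1$ and $\gamma\kappa/\nu\le\kappa^2$. So the map $S\mapsto S^+$ defined by (9) has first and second derivatives at most $e^D$ on the convex set $\{S\succeq0:\|HSH\|_2\le\nu^2\}$.

The reference run has $\|HSH\|_2\le\nu^2/4$. By induction, the two runs differ by at most $e^{Dk}\tau$ after $k$ steps. The true run therefore stays in this set, and its normalizers equal the floors $\bar\nu=\ell c'$.

By Taylor's theorem, the final difference equals its linearization up to an error of at most $e^{3D^{14}}\tau^2\le\tau/16$. The linearization is off-diagonal, and on the event (12) its norm is at most $\tau/16$. On that event, the true state is good at scale $r/2$.

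*Step 5: initialization.* Take $\sigma:=\sqrt d/\tau$. Since $\|X^\star\|_2\le1$,
$$
\|E_0E_0^\top-\sigma^2I\|_{\rm F}\le3\sigma\sqrt d=3\tau\sigma^2 .
$$
The start is thus good at scale $2\sigma$.

Run $\lceil\log_2(4\sigma/\varepsilon)\rceil\le D^{16}$ independent phases, halving the scale each time. All succeed with probability at least $1-D^{16}e^{-D/3}\ge1-\delta$. The final state is then good at a scale $r\le\varepsilon/2$, so $\|E_N\|_2^2\le(1+\tau)r^2\le\varepsilon^2$.

Finally, $N\le D^{29}$ and $\log\sigma\le D^{16}$. Since $\log\kappa\le\kappa^{(\log q)/q}$ for $3\le q\le\log\kappa$, these bounds have the stated form. ∎
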